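# Penalty Thresholds for the Oracle Property in Ultrahigh-Dimensional Quantile Model Averaging, Sharp under Bounded Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract** Guo, Lv, Yang, Tu and Tian predict a conditional quantile by a SCAD-penalized average of $p$ marginal varying coefficient fits. Their oracle theorem requires the penalty level $\lambda$ to dominate $\sqrt{\log p/n}$. We study the same procedure with bounded covariates, regular densities, a suitable bandwidth, and boundedly many nondegenerate active candidates whose weights exceed a multiple of $\lambda$. We show that the oracle estimator is a local minimizer with probability tending to one if $\sqrt n\lambda\to\infty$ and
$$\lambda\ge C\{\sqrt{\log\kappa/n}+(\log p/n)^{\nu}\},$$
where $\kappa$ measures the largest eigenvalue of the conditional covariance of the covariates. The exponent is $\nu=1$ if the optimal average is the true conditional quantile. Under misspecification, with one further regularity condition, it is $\nu=3/4$. Median regression examples show that, for these bandwidths, neither requirement can be weakened beyond the constant $C$. Under a restricted eigenvalue condition, two linear programs return the oracle estimator. A version for slowly growing sparsity is also given.

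**Keywords** Local linear regression, misspecification, model averaging, oracle property, penalized quantile regression, ultrahigh-dimensional data

**MR(2010) Subject Classification** 62G05, 62G20

## 1 Introduction

When the number $p$ of predictors grows exponentially with the sample size $n$, the theory of variable selection is usually governed by $\sqrt{\log p/n}$. For linear quantile regression with $q$ relevant predictors and the SCAD penalty [5], Wang, Wu and Li [19] showed that the oracle estimator is a local minimizer when the penalty and the signals dominate $\sqrt{\log p/n}+q/\sqrt n$. See [16] for partially linear additive models. Fan, Xue and Zou [7] proved that the local linear approximation algorithm [21] finds this estimator. Tan, Wang and Zhou [17] did so at signal strength $\sqrt{\log p/n}$ for a smoothed loss.

Model averaging combines simple candidate models instead of selecting one. Li, Linton and Lu [15] averaged marginal nonparametric regressions, and [4] treated ultrahigh dimension by screening them first. A quantile version with $p^2=o(n)$ appears in [18], and [20] combines screening and averaging for misspecified quantile models.

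The closest work to ours is Guo et al. [9]. They estimate $p$ marginal varying coefficient quantile functions by local linear smoothing and select the weights by SCAD, without screening. Their Theorem 3.2 states that the oracle estimator is a local minimizer with probability tending to one. It assumes $\log p=o(n\lambda^2)$, and it assumes that every marginal model and their optimal average are correctly specified.

We improve this theorem in three ways, under the regularity conditions of Section 2. The following description is for bounded $q$ and a suitable bandwidth. Remark 3.3 shows that the eigenvalue condition of [9] already forces $q$ to be bounded.

First, $\sqrt{\log p/n}$ is replaced by $\sqrt{\log\kappa/n}+\log p/n$, where $\kappa=O(p)$ measures the dependence among the covariates. For bounded $\kappa$, the dimension condition becomes $\log p\le cn\lambda$. Thus weights of any order larger than $n^{-1/2}$ are allowed up to $\log p\asymp n^{1/2}$.

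Second, neither stage needs to be correctly specified. If the average is misspecified, the term $\log p/n$ becomes $(\log p/n)^{3/4}$. We prove matching worst-case lower bounds for this procedure in both cases, so the change of exponent is real.

Finally, under a restricted eigenvalue condition that permits identical inactive candidates, an explicit algorithm returns the oracle estimator.

Several ideas come from earlier work. Bounding the total strength of marginal signals by a top eigenvalue is a device from sure screening [6, 10]. Correlated columns are known to permit smaller Lasso penalties [11]. In least squares, penalizing the weights of marginal fits is an adaptive Lasso [3, 12]. For orthonormal designs it thresholds the *squared* marginal slopes [3, Section 6], which foreshadows our term $\log p/n$, although the support recovery theorem in [3] still needs $\log p\lesssim n\lambda^2$. The exponent $3/4$ is that of the Bahadur remainder [8, 13]. Our Lasso analysis follows the pattern of [1], and the passage from Lasso to oracle is that of [7].

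Section 2 describes the model and the two estimation stages. Section 3 gives the main theorem, Section 4 gives the lower bounds, and Section 5 concludes. Proofs are in the Appendix.

## 2 Semiparametric Model Averaging under Possible Misspecification

We observe $n$ independent copies of $(Y,Z)$, where $Z=(X^T,U)^T$, $X\in\mathbb R^p$, $p\ge3$ and $U\in[0,1]$. The distribution may depend on $n$. Fix $\tau\in(0,1)$ and put
$$\rho(y)=y\{\tau-I(y<0)\},\qquad \psi(y)=\tau-I(y\le0).$$
We write $P_n$ for the sample mean and $P$ for the mean over a new observation. The norm $\|\cdot\|_2$ is that of $L_2(P)$, while $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ are vector norms. Extreme eigenvalues are denoted by $\rho_{\min}$ and $\rho_{\max}$.

### 2.1 Marginal Varying Coefficient Quantile Fits

Let $\tilde X_j=(1,X_j)^T$, and let $\theta_j(u)$ minimize $E\{\rho(Y-\tilde X_j^T\theta)-\rho(Y)\mid U=u\}$. The candidates are
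$$M_0=1,\qquad M_j=\tilde X_j^T\theta_j(U),\qquad M=(M_0,\ldots,M_p)^T.$$
We do not assume that $M_j$ is the conditional quantile of $Y$ given $(X_j,U)$.

Let $\omega^*$ be a minimizer of $E\{\rho(Y-M^T\omega)-\rho(Y)\}$ with $\omega_j^*=0$ for $j>q$, where $q\ge1$. Put
$$\xi_j=Y-M_j,\qquad \varepsilon=Y-M^T\omega^*,\qquad B=\max_{1\le j\le p}\|M_j\|_\infty.$$

For a bandwidth $h$, let $t_u=(U-u)/h$, $\mathbf t_u=(1,t_u)^T$ and $W_{ju}=\mathbf t_u\otimes\tilde X_j$. As in [9], $\hat\theta_j(u)$ consists of the first two coordinates of a minimizer of
$$h^{-1}P_n\{K(t_u)\rho(Y-W_{ju}^T\beta)\},\qquad\beta\in\mathbb R^4. \tag{2.1}$$
Set $\hat M_0=1$ and $\hat M_j=\tilde X_j^T\hat\theta_j(U)$. Both stages use the whole sample. All results hold for every choice of minimizers.

Fix constants $0<c_0<C_0$. Call a density *regular* on an interval if, on that interval, it lies in $[c_0,C_0]$ and satisfies $|f(y)-f(y')|\le C_0|y-y'|^{1/2}$. We assume the following for all $j\ge1$.

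- **(R1)** $|X_j|\le C_0$ and $\operatorname{Var}(X_j\mid U)\ge c_0$. The density $f_U$ of $U$ lies in $[c_0,C_0]$ on $[0,1]$.
- **(R2)** $\theta_j$ and its first two derivatives are bounded by $C_0$, and $|\omega^*|_1\le C_0$.
- **(R3)** $Y$ has a conditional density $f_{Y|Z}$. The conditional densities $f_j(\cdot\mid X_j,U)$ of $\xi_j$ and $f(\cdot\mid Z)$ of $\varepsilon$ are regular on $[-c_0,c_0]$.
- **(R4)** $K$ is a symmetric Lipschitz density supported on $[-1,1]$. Moreover, $h\to0$ and $\log(np)=o(nh)$.

These are uniform counterparts of (C1)–(C5) in [9], with less smoothness of the densities. The variance bound and $\log(np)=o(nh)$ are stated explicitly because we must control all $p$ fits at once. By the definition of $\theta_j$,
$$E\{\tilde X_j\psi(\xi_j)\mid U\}=0. \tag{2.2}$$

Throughout, $c$ and $C$ are positive constants depending only on $\tau,c_0,C_0,K$, and $n$ is sufficiently large. Define
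$$\delta=h^2+\sqrt{\frac{\log n}{nh}},\qquad r^2=\delta^2+\frac{\log p}{n}.$$
Partition $[0,1]$ into $\lceil1/h\rceil$ intervals $I_m$ of equal length.

**Theorem 2.1** *Assume (R1)–(R4) and $q\le n$. With probability at least $1-C/n$, there are numbers $r_{jm}\ge0$ such that*
$$\max_{j\le p}h\sum_m r_{jm}^2\le Cr^2,\qquad \max_{j\le p,\,m}r_{jm}=o(1),\qquad \max_{j\le q,\,m}r_{jm}\le C\delta, \tag{2.3}$$
*and functions $g_j:[0,1]\to\mathbb R^2$ such that, on each $I_m$,*
$$|g_j|\le Cr_{jm},\qquad \operatorname{Lip}(g_j)\le Cr_{jm}/h,\qquad|\hat\theta_j-\theta_j-g_j|\le C(r_{jm}^2+h^2). \tag{2.4}$$

Two features matter later. The dimension enters the integrated squared error as $\log p/n$, rather than $\log p/(nh)$. Also, the estimation error is Lipschitz on each block up to a *quadratic* remainder.

### 2.2 Oracle Estimator and Its Properties

Let $L_n(\omega)=P_n\rho(Y-\hat M^T\omega)$. An *oracle estimator* $\hat\omega$ is any minimizer of $L_n$ subject to $\omega_j=0$ for $j>q$. With $M_{\mathcal A}=(M_0,\ldots,M_q)^T$, assume:

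- **(R5)** $\rho_{\min}\{E(M_{\mathcal A}M_{\mathcal A}^T)\}\ge c_0$.

We work under either of two further conditions.

- **(S1)** $\Pr(\varepsilon\le0\mid Z)=\tau$. In this case put $\nu=1$.
- **(S2)** Each $\mu_j(u)=E(X_j\mid U=u)$ is $C_0$-Lipschitz, and $f_{Y|Z}$ is regular on $[-B-c_0,B+c_0]$. In this case put $\nu=3/4$.

Condition (S1) is assumed in [9]. Condition (S2) does not require $M^T\omega^*$ to be close to the conditional quantile. For $1\le x=x_n\le\log n$, define
$$\kappa=2+E\rho_{\max}\{\operatorname{Cov}(X\mid U)\},\qquad \vartheta_h=h^2+\sqrt q\,\delta^{3/2}\log(1/\delta),$$
$$\lambda_*=\sqrt{\frac{x+\log\kappa}{n}}+\Big(\frac{\log p}{n}\Big)^{\nu}+\vartheta_h. \tag{2.5}$$
Always $\kappa\le2+C_0^2p$. If the conditional covariances decay geometrically in $|j-k|$, uniformly in $U$, then $\kappa$ is bounded.

Let $s=E\{M\psi(\varepsilon)\}$. Optimality of $\omega^*$ means $s=0$. For use in the lower bounds, the next result requires optimality only among vectors supported on $\{0,\ldots,q\}$, that is, $s_0=\cdots=s_q=0$.

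**Proposition 2.2** *Assume (R1)–(R5), either (S1) or (S2), and $q^2\lambda_*\to0$. With probability at least $1-Ce^{-x}$, the following hold.*

*(i) For every $d\in\mathbb R^{p+1}$ and every subgradient $z\in\partial L_n(\omega^*+d)$,*
$$|z+s|_\infty\le C(\lambda_*+|d|_1).$$

*(ii) Whenever $\lambda_*\le|d|_1\le c$,*
$$L_n(\omega^*+d)-L_n(\omega^*)\ge c\|M^Td\|_2^2-s^Td-C\lambda_*|d|_1-Cr|d|_1^2.$$

*(iii) Every oracle estimator satisfies $|\hat\omega-\omega^*|_1\le Cq\lambda_*$.*

## 3 Nonconvex Penalized Estimation of the Weights

### 3.1 Criterion and Algorithm

The criterion of [9] is
$$\mathcal Q_n(\omega)=L_n(\omega)+\sum_{j=1}^pp_\lambda(|\omega_j|).$$
Here $p_\lambda$ is the SCAD penalty: for a fixed $a>2$, $p_\lambda(0)=0$ and
$$\dot p_\lambda(t)=\min\{\lambda,(a\lambda-t)_+/(a-1)\}.$$

Following [7, 21], let $\omega^{(0)}$ minimize $L_n(\omega)+\lambda_0\sum_{j\ge1}|\omega_j|$. For $l\ge1$, let $\omega^{(l)}$ minimize
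$$L_n(\omega)+\sum_{j=1}^p\dot p_\lambda(|\omega_j^{(l-1)}|)\,|\omega_j|. \tag{3.1}$$
Each step is a linear program. Only the result on this algorithm needs the next condition.

- **(R6)** $\operatorname{Var}(\sum_{j=1}^pd_jM_j)\ge c_0\sum_{j=1}^qd_j^2$ whenever $\sum_{j>q}|d_j|\le2\sum_{j=1}^q|d_j|$.

This condition permits inactive candidates to coincide. That is necessary here, since all covariates independent of $(Y,U)$ produce the same candidate.

### 3.2 Asymptotic Theory

The following is the main result.

**Theorem 3.1** *Assume (R1)–(R5), either (S1) or (S2), $q^2\lambda_*\to0$, and*
$$\min_{1\le j\le q}|\omega_j^*|\ge(a+1)\lambda. \tag{3.2}$$
*There is a constant $C_1$ such that the following hold with probability at least $1-Ce^{-x}$.*

*(i) If $\lambda\ge C_1q\lambda_*$, every oracle estimator is a local minimizer of $\mathcal Q_n$, and its coordinates $1,\ldots,q$ are nonzero.*

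*(ii) If (R6) holds, $\lambda_0\ge C_1\lambda_*$ and $\lambda\ge C_1q\lambda_0$, then $\omega^{(l)}$ is an oracle estimator for every $l\ge1$.*

To remove the bandwidth from the threshold, put
$$\bar\lambda=\sqrt{\frac{\log\kappa}{n}}+\Big(\frac{\log p}{n}\Big)^\nu.$$
Call $h$ *admissible* if it satisfies (R4) and $\vartheta_h=o(\bar\lambda)$. For bounded $q$ and any $\log p=o(n)$, the bandwidth
$$h=n^{-2/7}+(\log p/n)^{2/3}$$
is admissible. Indeed, $\log p/(nh)\le(\log p/n)^{1/3}$ and $\vartheta_h=O(h^2+n^{-15/28}\log^2n)$.

**Corollary 3.2** *Assume (R1)–(R5), either (S1) or (S2), and (3.2). Let $q$ be bounded and $h$ admissible. There is a constant $C'$, depending also on the bound for $q$, such that if*
$$\sqrt n\,\lambda\to\infty\qquad\text{and}\qquad\lambda\ge C'\bar\lambda, \tag{3.3}$$
*then, with probability tending to one, every oracle estimator is a local minimizer of $\mathcal Q_n$. Under (R6), with $\lambda_0=\lambda/(C_1q)$, the estimator $\omega^{(1)}$ is also an oracle estimator with probability tending to one.*

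This follows from Theorem 3.1 by letting $x\to\infty$ with $x=o(n\lambda^2)$. For bounded $\kappa$, condition (3.3) reduces to the fixed-dimensional requirement $\sqrt n\lambda\to\infty$ when $\log p=O(n^{1/2})$ under (S1), and when $\log p=O(n^{1/3})$ under (S2).

**Remark 3.3** Two points are relevant to the comparison with [9].

First, condition (C6) of [9] adds $\rho_{\max}\{E(M_{\mathcal A}M_{\mathcal A}^T)\}=O(1)$ to (R5). Together with (R1)–(R3), this forces $q=O(1)$, as Lemma A.3 shows. We impose no such upper bound.

Second, condition (C7) of [9], as printed, requires $n^{1/2}\{h^2+(nh)^{-1/2}\}\to0$. No bandwidth satisfies this, because the second term equals $h^{-1/2}$. The proof of Lemma 6.2 there uses the weaker condition $q\{h^2+(nh)^{-1/2}\}=o(\lambda)$, which still forces $\lambda\gg n^{-2/5}$. Corollary 3.2 removes this restriction too.

## 4 Sharpness of the Thresholds

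**Example 4.1** Let $\tau=1/2$ and $1\le k\le(p-2)/2$. Let $U$ be uniform on $[0,1]$ and let $X_1,X_2$ be symmetric random signs, all independent. Put $m^*=X_1+X_2$.

Fix a smooth function $\varphi_0$ supported in $[3/2,5/2]$, with $\varphi_0(2)>0$ and $|\dot\varphi_0|\le1/20$. Define
$$\Pr(Y\le y\mid X_1,X_2,U)=\frac12+\frac{y-m^*}{10}+\eta(U)\varphi_0(y),\qquad|y-m^*|\le5.$$
Take $\eta=0$ for $\nu=1$, and $\eta(u)=2u-1$ for $\nu=3/4$.

Given $(Y,X_1,X_2,U)$, the other covariates are independent signs with means $\varrho_jX_1$. We take $\varrho_j=1/2$ for $k$ of them and $\varrho_j=0$ for the rest.

**Theorem 4.2** *Example 4.1 has $q=2$, $\omega^*=(0,1,1,0,\ldots,0)^T$ and $\kappa\asymp k$. It satisfies (R1)–(R3), (R5), (R6) and (S2) with constants independent of $n,p,k$. It also satisfies (S1) when $\nu=1$.*

*Assume (R4) with $h$ admissible. Let $\Pi_n$ be the probability that some oracle estimator is a local minimizer of $\mathcal Q_n$.*

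*(i) There is $c>0$ such that $\Pi_n\to0$ whenever $\sqrt n\,\bar\lambda\to\infty$ and $\lambda\le c\bar\lambda$.*

*(ii) If $\lambda=O(n^{-1/2})$, then $\limsup_n\Pi_n<1$.*

Thus, for bounded sparsity and admissible bandwidths, (3.3) is the exact worst-case requirement up to its constant, under (S1) and under (S2).

The proof explains the two exponents. Among $p$ irrelevant covariates, some have a spurious slope of order $(\log p/n)^{1/2}$, which produces a score of order $\log p/n$. Some also shift the fitted intercept function by order $(\log p/n)^{3/4}$. The mean effect of this shift on the score is multiplied by $E\{\psi(\varepsilon)\mid U\}$, which vanishes under (S1).

## 5 Conclusions

For SCAD-penalized averaging of marginal quantile fits, the usual square-root price of dimension is paid on $\log\kappa$. The number of candidates costs only $\log p/n$ under (S1) and $(\log p/n)^{3/4}$ under (S2). These orders are sharp for bounded sparsity and admissible bandwidths.

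The lower bounds concern the criterion $\mathcal Q_n$, not all selection procedures. We make no claim about its global minimizer, and we do not claim that the factor $q$ in Theorem 3.1 is optimal when $q$ grows.

## Appendix

We use three standard inequalities. Suppose that $|g|\le A$ and $\|g\|_2\le\sigma$ for all $g$ in a separable class $\mathcal G$, and let $y>0$.

- *Bernstein's inequality.* For each $g$, $|(P_n-P)g|\le C(\sigma\sqrt{y/n}+Ay/n)$ with probability at least $1-2e^{-y}$. We call $y$ the level.
- *Talagrand's inequality* [2]. The variable $\mathsf Z=\sup_{\mathcal G}|(P_n-P)g|$ satisfies $\mathsf Z\le2E\mathsf Z+C(\sigma\sqrt{y/n}+Ay/n)$ with probability at least $1-e^{-y}$.
- *Symmetrization and contraction* [14, Lemma 6.3 and Theorem 4.12]. If $\chi(Y,Z,\cdot)$ is 1-Lipschitz and vanishes at zero, then $E\sup_{\mathcal G}|(P_n-P)\chi(Y,Z,g)|\le4E\sup_{\mathcal G}|P_n(\varsigma g)|$. Here $\varsigma$ is an independent symmetric sign.

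**Lemma A.1** *Let $D_1,\ldots,D_J$ be disjoint sets. Suppose that each class $\mathcal F_m$ is covered by at most $n^A$ brackets $[g^-,g^+]$ with $|g^\pm|\le AI_{D_m}$ and $P(g^+-g^-)\le1/n$. Let $H_m$ be the least $H\ge\log n$ such that*
$$|(P_n-P)g|\le\|g\|_2\sqrt{H/n}+H/n\qquad\text{for all }g\in\mathcal F_m.$$
*Then $\sum_mH_m\le C_A(J\log n+y)$ with probability at least $1-e^{-y}$.*

*Proof* Let $\mathcal G_m$ consist of zero and the functions $\pm2^{-l}g/A$, where $g$ is a bracket endpoint and $0\le l\le\log_2n$. For any choice $g_m\in\mathcal G_m$, the sum $G=\sum_mg_m$ satisfies $|G|\le1$ and $G^2=\sum_mg_m^2$. Since $e^G\le1+G+G^2$,
$$E\exp\{n(P_n-P)G-nPG^2\}\le1.$$
Put $\Gamma_m=\max_{g\in\mathcal G_m}\{n(P_n-P)g-nPg^2\}$. A union bound over all choices gives $\sum_m\Gamma_m\le C_AJ\log n+y$ with probability at least $1-e^{-y}$.

For an endpoint $g$, optimizing over $l$ gives
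$$|(P_n-P)g|\le C_A\{\|g\|_2\sqrt{(\Gamma_m+1)/n}+(\Gamma_m+1)/n\}.$$
Passing to a function inside a bracket costs at most $1/n$ in the deviation and $2A/n$ in the second moment. Hence $H_m\le C_A(\Gamma_m+\log n)$. □

*Proof of Theorem 2.1* Let $I_m^+$ be the $h$-neighborhood of $I_m$. Choose $c_1$ so small that $|W_{ju}^Tb|\le c_0/2$ whenever $u\in I_m$, $U\in I_m^+$ and $|b|\le c_1$.

Put $\beta_j(u)=(\theta_j(u)^T,h\dot\theta_j(u)^T)^T$. On the support of $K(t_u)$, the residual in (2.1) at $\beta_j(u)+b$ differs from $\xi_j-W_{ju}^Tb$ by at most $C_2h^2$. Define
$$G_{u,b}=K(t_u)W_{ju}\psi(\xi_j-W_{ju}^Tb).$$
For $u,u'\in I_m$ and $|b|,|b'|\le c_1$, let $\mathcal F_{jm}$ contain the coordinates of $G_{u,b}$, of $G_{u,b}-G_{u',b'}$, and of
$$I(U\in I_m^+,\ |\xi_j-W_{ju}^Tb|\le C_2h^2),\qquad\tilde X_j\psi(\varepsilon)I(U\in I_m,\ U\le u).$$

Partition the parameters into cells of mesh $n^{-3}$. By (R1), (R3) and $h\ge1/n$, the oscillation of each function over a cell has mean $O(n^{-2})$. This supplies the brackets for Lemma A.1. Let $H_{jm}$ be the resulting levels.

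The sets $I_m^+$ are disjoint within each residue class of $m$ modulo 6. Apply Lemma A.1 to these six groups, and also to each single $m$. Union bounds give, with probability at least $1-C/n$,
$$\max_j\sum_mH_{jm}\le C(h^{-1}\log n+\log p),\qquad\max_{j,m}H_{jm}\le C\log(np),\qquad\max_{j\le q,\,m}H_{jm}\le C\log n.$$
Thus $r_{jm}=\{H_{jm}/(nh)\}^{1/2}+h^2$ satisfies (2.3).

Fix $j,m$. Write $\bar r=r_{jm}$, $\ell=|u-u'|/h$, and
$$\Psi(u,b)=h^{-1}PG_{u,b},\qquad N(u,b)=h^{-1}(P_n-P)G_{u,b},$$
$$S_j(u)=h^{-1}P\{K(t_u)W_{ju}W_{ju}^Tf_j(0\mid X_j,U)\}.$$
By (2.2),
$$\Psi(u,b)=-h^{-1}P\Big\{K(t_u)W_{ju}\int_0^{W_{ju}^Tb}f_j(y\mid X_j,U)\,dy\Big\}.$$
At least half of each kernel window lies in $[0,1]$. Therefore (R1) and (R4) imply that $h^{-1}P\{K(t_u)W_{ju}W_{ju}^T\}$ has eigenvalues in $[c,C]$. The same holds for $S_j(u)$. Condition (R3) now gives
$$-(b-b')^T\{\Psi(u,b)-\Psi(u,b')\}\ge c|b-b'|^2, \tag{A.1}$$
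$$\Psi(u,b)=-S_j(u)b+O(|b|^{3/2}),\qquad|\Psi(u,b)-\Psi(u',b)|\le C|b|\ell. \tag{A.2}$$

Next, $P|G_{u,b}|^2\le Ch$ and $P|G_{u,b}-G_{u',b'}|^2\le Ch(\ell^2+|b-b'|+|b|\ell)$. By the definition of $H_{jm}$,
$$|N(u,b)|\le C\bar r,\qquad|N(u,b)-N(u',b')|\le C\bar r\{\ell+(|b-b'|+|b|\ell)^{1/2}+\bar r\}. \tag{A.3}$$
The first indicator function in $\mathcal F_{jm}$ has sample mean at most $Ch(\bar r^2+h^2)$. Consequently, every subgradient of (2.1) at $\beta_j(u)+b$ equals
$$-\Psi(u,b)-N(u,b)+O(\bar r^2+h^2). \tag{A.4}$$

On the sphere $|b|=C\bar r$, with $C$ large, (A.4) has positive inner product with $b$. By convexity, every minimizer $\beta_j(u)+\hat b(u)$ has $|\hat b(u)|\le C\bar r$. Zero is a subgradient there, so (A.2)–(A.4) yield
$$\hat b(u)=S_j(u)^{-1}h^{-1}P_nG_{u,0}+O(\bar r^{3/2}+h^2). \tag{A.5}$$

Let $D=|\hat b(u)-\hat b(u')|$. Subtracting (A.4) at the two minimizers and using (A.1)–(A.3), we get
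$$cD\le C\{\bar r\ell+\bar rD^{1/2}+\bar r(\bar r\ell)^{1/2}+\bar r^2+h^2\}.$$
Hence $D\le C_3(\bar r\ell+\bar r^2+h^2)$. For each of the first two coordinates, set
$$g_j(u)=\inf_{u'\in I_m}\{\hat b(u')+C_3\bar r|u-u'|/h\},\qquad u\in I_m.$$
This function satisfies (2.4). □

Put $\Delta_j=\tilde X_j^Tg_j(U)$. For a bounded function $w(Y,Z)$, define
$$\pi_j(u)=S_j(u)^{-1}\{(1,0)^T\otimes E(\tilde X_jw\mid U=u)\},$$
$$\Lambda_j[w]=\psi(\xi_j)\int_0^1h^{-1}K(t_u)W_{ju}^T\pi_j(u)f_U(u)\,du.$$
The map $\Lambda_j$ is linear. By (2.2) and the boundedness of kernel smoothing on $L_\infty$ and $L_2$,
$$P\Lambda_j[w]=0,\qquad\|\Lambda_j[w]\|_\infty\le C\|w\|_\infty,\qquad\|\Lambda_j[w]\|_2\le C\|w\|_2. \tag{A.6}$$

**Lemma A.2** *On the event constructed in the preceding proof, for all $j$ and all bounded $w$,*
$$|(P_n-P)\{\Delta_j\psi(\varepsilon)\}|\le Cr^2, \tag{A.7}$$
$$|P(w\Delta_j)-P_n\Lambda_j[w]|\le C\|w\|_\infty(r^{3/2}+h^2). \tag{A.8}$$
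*For $j\le q$, one may replace $r$ by $\delta$ in (A.8).*

*Proof* Let $u_m$ be the right endpoint of $I_m$. For $U\in I_m$,
$$g_j(U)=g_j(u_m-)-\int_{I_m}I(U\le u)\dot g_j(u)\,du.$$
The last family in $\mathcal F_{jm}$ has deviations at most $Chr_{jm}$. By (2.4), block $m$ therefore contributes at most $Chr_{jm}^2$ to (A.7). Now sum over $m$.

For (A.8), integrate (A.5) against $\{(1,0)^T\otimes E(\tilde X_jw\mid U=u)\}f_U(u)$ and use (2.4). Hölder's inequality gives $h\sum_mr_{jm}^{3/2}\le Cr^{3/2}$. For $j\le q$, this sum is at most $C\delta^{3/2}$. □

By (2.2), $\Pr(Y\le-B\mid U)\le\tau\le\Pr(Y\le B\mid U)$. We may therefore choose $M_\circ=M_\circ(U)\in[-B,B]$ with $\Pr(Y\le M_\circ\mid U)=\tau$. Put $V=\psi(Y-M_\circ)$. For bounded $w$, the Cauchy–Schwarz inequality gives
$$\sum_{j=1}^pE\{\operatorname{Cov}(w,X_j\mid U)^2\}\le\kappa\|w\|_\infty^2. \tag{A.9}$$

**Lemma A.3** *Under (R1)–(R3), $\sum_{j=1}^p\|M_j-M_\circ\|_2^2\le C\kappa$. If (R5) also holds, then $q\le C\rho_{\max}\{E(M_{\mathcal A}M_{\mathcal A}^T)\}$.*

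*Proof* Let $\alpha_j$ be the slope in $\theta_j$, and let $v_j=E\{(M_j-M_\circ)^2\mid U\}$. Since $E(V\mid U)=0$, equation (2.2) gives
$$\alpha_j(U)\operatorname{Cov}(V,X_j\mid U)=E\big[\{I(Y\le M_j)-I(Y\le M_\circ)\}(M_j-M_\circ)\mid U\big]\ge cv_j.$$
The inequality uses (R3) and $|M_j-M_\circ|\le2B$. Also $v_j\ge c_0\alpha_j(U)^2$. Hence $v_j\le C\operatorname{Cov}(V,X_j\mid U)^2$, and (A.9) proves the first claim.

For the second, let $y_\tau\in[-B,B]$ be an unconditional $\tau$-quantile of $Y$. The same calculation and (R5) give
$$E\{\psi(Y-y_\tau)M_j\}\ge c\|M_j-y_\tau\|_2^2\ge cc_0,\qquad1\le j\le q.$$
The squares of the left sides sum to at most $\rho_{\max}\{E(M_{\mathcal A}M_{\mathcal A}^T)\}$. □

**Lemma A.4** *Let $\phi_\circ,\phi_1,\ldots,\phi_p$ be nonrandom functions bounded by $C$. Suppose that $\|\phi_j-\phi_\circ\|_2\le a_j+Ch$, where $a_j\ge0$ and $\sum_ja_j^4\le C\kappa$. For $y\ge1$, with probability at least $1-Ce^{-y}$,*
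$$\max_j|(P_n-P)\phi_j|\le C\Big\{\sqrt{\frac{y+\log\kappa}n}+\frac{y+\log p}n+h^2\Big\}.$$

*Proof* After truncating and reordering the $a_j$, we have $a_j\le C\min\{1,(\kappa/j)^{1/4}\}$. Thus $a_j\sqrt{\log j}\le C\sqrt{\log\kappa}$. Apply Bernstein's inequality to $\phi_\circ$ at level $y$, and to $\phi_j-\phi_\circ$ at level $y+2\log j$. Finally, use $h\sqrt t\le h^2+t$. □

**Lemma A.5** *Under (R1)–(R4) and (S2), the functions $\phi_j=\Lambda_j[\psi(\varepsilon)]$ satisfy the hypotheses of Lemma A.4.*

*Proof* Put $w=\psi(\varepsilon)$ and $F=f_{Y|Z}(M_\circ\mid Z)$. Define
$$S_\circ(u)=h^{-1}P\{K(t_u)\mathbf t_u\mathbf t_u^TF\},\qquad\pi_\circ(u)=S_\circ(u)^{-1}(1,0)^TE(w\mid U=u),$$
$$\phi_\circ=V\int_0^1h^{-1}K(t_u)\mathbf t_u^T\pi_\circ(u)f_U(u)\,du.$$
By (S2), $\pi_\circ$ and $\phi_\circ$ are bounded. Set
$$A_j(U)=E(|M_j-M_\circ|^{1/2}\mid U)+|\operatorname{Cov}(F,X_j\mid U)|+|\operatorname{Cov}(w,X_j\mid U)|$$
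and $\bar A_j(u)=h^{-1}P\{K(t_u)A_j(U)\}$. Then
$$E\{\tilde X_jf_{Y|Z}(M_j\mid Z)\mid U\}=E(F\mid U)(1,\mu_j(U))^T+O(A_j(U)),$$
$$E(\tilde X_jw\mid U)=E(w\mid U)(1,\mu_j(U))^T+O(A_j(U)).$$

The vector $\bar\pi=\pi_\circ\otimes(1,0)^T$ satisfies $W_{ju}^T\bar\pi=\mathbf t_u^T\pi_\circ$. Moreover, $f_j(0\mid X_j,U)=E\{f_{Y|Z}(M_j\mid Z)\mid X_j,U\}$, and $\mu_j(U)=\mu_j(u)+O(h)$ on the kernel window. Therefore
$$S_j(u)\bar\pi(u)=\{S_\circ(u)\pi_\circ(u)\}\otimes(1,\mu_j(u))^T+O(h+\bar A_j(u)).$$
Comparison with the definition of $\pi_j$ gives $|\pi_j-\bar\pi|\le C(h+A_j+\bar A_j)$. It follows that
$$\|\phi_j-\phi_\circ\|_2\le C\{h+\|A_j\|_2+\|\psi(\xi_j)-V\|_2\}.$$
Finally, $\|\psi(\xi_j)-V\|_2^2\le C\|M_j-M_\circ\|_2$. By Lemma A.3 and (A.9), the fourth powers of the last two terms in braces sum over $j$ to at most $C\kappa$. □

*Proof of Proposition 2.2* We have $r^2\le r^{2\nu}\le C\lambda_*$. Hence $qr\to0$ and $q\delta\to0$. Put $\zeta=\sqrt q\,\delta^{3/2}$ and work on the event of Theorem 2.1. Each further event below fails with probability at most $Ce^{-x}$.

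*Step 1: Approximation of the active fits.* Let $e=\sum_{k=1}^q\omega_k^*\Delta_k$. Choose the integer $L$ with $2^L\le(q\delta)^{-1/2}<2^{L+1}$. Then
$$2^{-L}\delta\asymp q2^L\delta^2\asymp\zeta.$$

For $0\le l\le L$, split each $I_m$ into $2^l$ equal parts. On each part, replace $g_k$ by its midpoint value rounded to $2^{-l}\delta\,\mathbb Z^2$. This turns $e$ into a function $e_l$ with $\|e_l-e\|_\infty\le C2^{-l}\delta$. It belongs to a nonrandom set $\mathcal E_l$ of functions of $Z$ bounded by $C\delta$, where
$$\log|\mathcal E_l|\le Cq2^lh^{-1}\log n\le Cq2^ln\delta^2.$$
Set $e_{-1}=0$ and $\mathcal E_{-1}=\{0\}$. By (2.4),
$$|(Y-\hat M^T\omega^*)-(\varepsilon-e_L)|\le C(\zeta+h^2). \tag{A.10}$$

Apply Bernstein's inequality with a union bound over $\mathcal E_L$, over $m$, and over dyadic $R\in[1/n,1]$ together with $R=\infty$. By monotonicity, for all $R>0$,
$$P_nI(|\varepsilon-e_L|\le R)\le C(R+\zeta),\qquad P_nI(U\in I_m,|\varepsilon|\le R)\le Ch\min(R+\delta^2,1). \tag{A.11}$$
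With (2.3) and (2.4), this yields, for all $j\ge1$,
$$P_n\{|\hat M_j-M_j|I(|\varepsilon|\le R)\}\le Cr(R+\delta^2),\qquad P_n|\hat M_j-M_j-\Delta_j|\le C(r^2+h^2). \tag{A.12}$$

*Step 2: A chaining bound.* Put $D=\psi(\varepsilon-e_L)-\psi(\varepsilon)$, so that $|D|\le I(|\varepsilon|\le C\delta)$. We claim that
$$\max_{0\le j\le p}|(P_n-P)(M_jD)|\le C\lambda_*. \tag{A.13}$$
If $\log\kappa>n\delta^2$, this follows from $(P_n+P)|D|\le C\delta$.

Suppose that $\log\kappa\le n\delta^2$. By Lemma A.3, all but $C\kappa n^2$ candidates satisfy $\|M_j-M_\circ\|_2\le1/n$. For those satisfying this bound, Bernstein's inequality gives simultaneously
$$(P_n+P)|M_j-M_\circ|\le C\log(np)/n\le C\lambda_*.$$
We may therefore replace them by $M_\circ$. This leaves a nonrandom set of bounded multipliers $G$ with log-cardinality at most $Cn\delta^2$.

Consider $e'\in\mathcal E_l$ and $e''\in\mathcal E_{l-1}$ with $\|e'-e''\|_\infty\le C2^{-l}\delta$. The function $G\{\psi(\varepsilon-e')-\psi(\varepsilon-e'')\}$ has second moment at most $C2^{-l}\delta$. Bernstein's inequality at level $Cq2^ln\delta^2$ bounds all its deviations simultaneously by
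$$C(\sqrt{q\delta^3}+q2^l\delta^2)\le C\zeta.$$
Summing along $e_{-1},e_0,\ldots,e_L$ proves (A.13), because $L+1\le C\log(1/\delta)$.

*Step 3: Proof of (i).* A subgradient at $\omega^*+d$ has the form $-P_n(\hat Mv)$, where $v_i$ is a subgradient of $\rho$ at the $i$th residual. The $\hat M_j$ are uniformly bounded by Theorem 2.1. Thus (A.10) and (A.11) give
$$P_n|v-\psi(\varepsilon-e_L)|\le C(\lambda_*+|d|_1).$$
It remains to consider the four terms in
$$P_n\{\hat M_j\psi(\varepsilon-e_L)\}=P_n\{M_j\psi(\varepsilon)\}+P_n\{(\hat M_j-M_j)\psi(\varepsilon)\}+P_n(M_jD)+P_n\{(\hat M_j-M_j)D\}.$$
In applications of Lemma A.4, the index $j=0$ adds just one bounded function.

The first term is $s_j+O(\lambda_*)$, by Lemmas A.3 and A.4 with center $M_\circ\psi(\varepsilon)$.

The second term vanishes for $j=0$. Otherwise it is $P\{\Delta_j\psi(\varepsilon)\}+O(r^2+h^2)$, by (A.7) and (A.12). Under (S1), this expectation is zero. Under (S2), it is $P_n\Lambda_j[\psi(\varepsilon)]+O(r^{3/2}+h^2)$ by (A.8), and hence $O(\lambda_*)$ by Lemmas A.4 and A.5.

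For the third term, put $w_j=M_jf(0\mid Z)$. By (A.13), (R3) and (A.8),
$$P_n(M_jD)=-P(w_je)+O(\lambda_*)=-P_n\sum_{k=1}^q\omega_k^*\Lambda_k[w_j]+O(\lambda_*).$$
Take as center the same sum with $M_\circ$ in place of $M_j$. By (A.6), Lemma A.4 applies with $a_j=C\|M_j-M_\circ\|_2$. So this term is $O(\lambda_*)$.

The fourth term is $O(r\delta)=O(\lambda_*)$ by (A.12). This proves (i).

*Step 4: Proof of (ii).* Define the tent function
$$\chi(y,t)=(|t|/2-|y-t/2|)_+.$$
It is 1-Lipschitz in each argument, vanishes for $|y|\ge|t|$, and satisfies $\int\chi(y,t)\,dy=t^2/4$. Checking the signs of $y$ and $y-t$ shows that
$$\rho(y-t)-\rho(y)+vt\ge\chi(y,t)\qquad\text{for all }v\in\partial\rho(y).$$
By (i) at $\omega^*$,
$$L_n(\omega^*+d)-L_n(\omega^*)\ge-s^Td-C\lambda_*|d|_1+P_n\chi(Y-\hat M^T\omega^*,\hat M^Td). \tag{A.14}$$

Let $R$ be dyadic with $R/2<|d|_1\le R$. Replace the arguments of $\chi$ by $(\varepsilon-e_L,M^Td)$. Both versions vanish unless $|\varepsilon-e_L|\le CR$. By (A.10)–(A.12), the replacement costs at most
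$$CR(\zeta+h^2)+CRr(R+\delta)\le C(\lambda_*R+rR^2). \tag{A.15}$$

For fixed $e'\in\mathcal E_L$ and $\sigma>0$, put
$$\mathsf Z=\sup\{|(P_n-P)\chi(\varepsilon-e',M^Td)|:\ |d|_1\le R,\ \|M^Td\|_2\le\sigma\}.$$
Contraction, followed by Lemma A.4 integrated over $y$, gives
$$E\mathsf Z\le4R\,E\max_j|P_n(\varsigma M_j)|\le CR\lambda_*.$$
The functions defining $\mathsf Z$ are bounded by $CR$. By (R3), their second moments are at most $CR\sigma^2$. Talagrand's inequality at level $Cn\zeta$ therefore gives
$$\mathsf Z\le C(R\lambda_*+\sigma\sqrt{R\zeta})$$
simultaneously for all $e'\in\mathcal E_L$, all relevant dyadic $R$, and all dyadic $\sigma\in[1/n,1]$.

Choose $\sigma$ between $\|M^Td\|_2$ and $2(\|M^Td\|_2+1/n)$. The last bound is then at most $(c_0/8)\|M^Td\|_2^2+CR\lambda_*$. For $|d|_1\le c$ small enough, (R3) also gives
$$P\chi(\varepsilon-e',M^Td)\ge(c_0/4)\|M^Td\|_2^2.$$
Together with (A.14) and (A.15), this proves (ii).

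*Step 5: Proof of (iii).* If $d$ is supported on $\{0,\ldots,q\}$, then $s^Td=0$ and $\|M^Td\|_2^2\ge c_0|d|_1^2/(2q)$. Since $qr\to0$, the right side of (ii) is positive when $|d|_1$ is a sufficiently large fixed multiple of $q\lambda_*$. Convexity completes the proof. □

*Proof of Theorem 3.1* Here $s=0$. We work on the event of Proposition 2.2.

(i) For $C_1$ large, Proposition 2.2(iii) gives $|\hat\omega-\omega^*|_1\le\lambda/2$. Hence $|\hat\omega_j|>a\lambda$ for $1\le j\le q$.

By optimality of $\hat\omega$, some $z\in\partial L_n(\hat\omega)$ has $z_0=\cdots=z_q=0$. Proposition 2.2(i) gives $|z|_\infty\le\lambda/2$. Thus, for every $\omega$,
$$L_n(\omega)+\lambda\sum_{j>q}|\omega_j|\ge L_n(\hat\omega)+\frac\lambda2\sum_{j>q}|\omega_j|. \tag{A.16}$$
Near $\hat\omega$, the left side differs from $\mathcal Q_n(\omega)$ by a constant. This proves (i).

(ii) Put $R=C_4q\lambda_0$, with $C_4$ fixed below. Since $\lambda\le C_0$ by (3.2), choosing $C_1$ large ensures $\lambda_*\le R\le\min(c,\lambda)$.

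Suppose that $|\omega^{(0)}-\omega^*|_1>R$. By convexity, there is $d$ with $|d|_1=R$ such that the Lasso objective at $\omega^*+d$ is no larger than at $\omega^*$. Write
$$\sigma=\|M^Td\|_2,\qquad D_1=\sum_{j=1}^q|d_j|,\qquad D_2=\sum_{j>q}|d_j|.$$
Since $|d_0|\le\sigma+B(D_1+D_2)$, we have $R\le C(\sigma+D_1+D_2)$. Also $rR=o(\lambda_0)$. For large $C_1$, the two error terms in Proposition 2.2(ii) therefore total at most $\lambda_0(\sigma+D_1+D_2)/4$. The penalty increases by at least $\lambda_0(D_2-D_1)$, so
$$c\sigma^2+\tfrac34\lambda_0D_2\le\tfrac32\lambda_0\max(\sigma,D_1).$$

If $D_1\le\sigma$, then $\sigma\le C\lambda_0$ and $D_2\le2\sigma$. Otherwise $D_2\le2D_1$, and (R6) gives $D_1^2\le q\sigma^2/c_0\le Cq\lambda_0D_1$. In both cases $R\le Cq\lambda_0$, with $C$ independent of $C_4$. This is a contradiction for large $C_4$.

Thus $|\omega^{(0)}-\omega^*|_1\le\lambda$. The penalty weights in (3.1) for $l=1$ are then zero for $j\le q$ and $\lambda$ for $j>q$. By (A.16), the minimizers of this problem are exactly the oracle estimators. Each is again within $\lambda$ of $\omega^*$, so induction finishes the proof. □

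*Proof of Theorem 4.2* We proceed by a change of measure, applied to one inactive covariate at a time.

*Step 1: The conditions.* In Example 4.1, $X$ is independent of $U$, and $f_{Y|Z}$ is regular on $[-5/2,5/2]$. The marginal medians are
$$M_1=X_1,\qquad M_2=X_2,\qquad M_j=\varrho_jX_j\quad(j\ge3).$$
For $\varepsilon=Y-m^*$,
$$E\{\psi(\varepsilon)\mid Z\}=-\eta(U)\varphi_0(m^*). \tag{A.17}$$
Since $E\eta(U)=0$, we get $s=0$, so the stated $\omega^*$ is optimal. Conditions (R1)–(R3), (R5) and (S2) follow directly, as does (S1) when $\eta=0$.

The covariance matrix of $X$ has one block of size $k+1$ with entries in $[1/4,1]$ and is otherwise the identity. Hence $\kappa\asymp k$. For (R6), conditioning on $(X_1,X_2)$ gives
$$\operatorname{Var}\Big(\sum_{j\ge1}d_jM_j\Big)\ge\Big(d_1+\sum_{j\ge3}\varrho_j^2d_j\Big)^2+d_2^2\ge(1-2^{-1/2})^2(d_1^2+d_2^2)$$
on the required cone.

*Step 2: A tilted law.* Keep the law of $O=(Y,X_1,X_2,U)$, and consider one further covariate $X_3$ with parameter $\varrho\in\{0,1/2\}$. Fix smooth functions $\varphi_1,\varphi_2$ as follows.

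- $\varphi_1$ is odd, is supported in $\{5/2\le|y|\le3\}$, and has $\int_0^\infty\varphi_1=1$.
- $\varphi_2$ is even, is supported in $[-3,3]$, equals one on $[-2,2]$, and has $\int_0^\infty\varphi_2=0$.

Let $\tilde\eta=\eta$ if $\varrho=0$, and $\tilde\eta=0$ otherwise. For $n^{-1/2}\le\gamma\to0$, define a law $P'$ under which $X_3$ is a sign with
$$E'(X_3\mid O)=\varrho X_1+\Upsilon,\qquad\Upsilon=\gamma\varphi_1(Y)+\gamma^{1/2}\tilde\eta(U)\varphi_2(Y/\gamma).$$
The original density of $Y$ given $(X_1,X_2,U)$ equals $1/10$ wherever $\Upsilon\ne0$. Therefore
$$E(\Upsilon\mid X_1,X_2,U)=0,\qquad E\Upsilon^2\le C\gamma^2,\qquad E\Upsilon^4\le C\gamma^3. \tag{A.18}$$

The law of $Z$ is unchanged, and $f_{Y|Z}$ is multiplied by $1+X_3\Upsilon/(1+\varrho X_1X_3)$. The function $\gamma^{1/2}\varphi_2(\cdot/\gamma)$ is Hölder continuous of order $1/2$, uniformly in $\gamma$. So the tilted density remains regular on $[-5/2,5/2]$.

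For $|y|\le5/2$,
$$E\{\Upsilon I(Y\le y)\mid X_1,X_2,U\}=\frac1{10}\Big\{-\gamma+\gamma^{1/2}\tilde\eta(U)\int_{-\infty}^y\varphi_2(t/\gamma)\,dt\Big\}. \tag{A.19}$$
The integral equals $y$ for $|y|\le2\gamma$ and vanishes at $y=\pm2$. It follows that
$$P'(Y\le y\mid X_3,U)=\frac12+\frac{y-(\varrho+\gamma)X_3+\gamma^{1/2}\tilde\eta(U)X_3y}{10}$$
for $|y|\le2\gamma$, and for all $|y|\le3/2$ when $\tilde\eta=0$. The marginal median under $P'$ is thus
$$M_3=\frac{(\varrho+\gamma)\{X_3-\gamma^{1/2}\tilde\eta(U)\}}{1-\gamma\tilde\eta(U)^2}.$$
Hence $P'$ satisfies (R1)–(R3), (R5) and (S2) with uniform constants, and $s_0=s_1=s_2=0$.

By (A.17) and (A.19),
$$E'\{\psi(\varepsilon)\mid U\}=-\frac{\varphi_0(2)\eta(U)}4,\qquad E'\{X_3\psi(\varepsilon)\mid U\}=\frac\gamma{10}-\frac{\varrho\,\varphi_0(2)\eta(U)}4.$$
Consequently, $s_3=E'\{M_3\psi(\varepsilon)\}$ satisfies
$$s_3=\begin{cases}(1/2+\gamma)\gamma/10\ \ge\ c\gamma,&\varrho=1/2,\\[6pt] \gamma\,E\dfrac{\gamma/10+\gamma^{1/2}\varphi_0(2)\eta(U)^2/4}{1-\gamma\eta(U)^2}\ \ge\ c\gamma^{2\nu},&\varrho=0.\end{cases} \tag{A.20}$$

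Apply Proposition 2.2(i) and (iii) to $P'$, with $p=3$ and condition (S2). Suppose that, for a sufficiently large $C$,
$$s_3>\lambda+C(\sqrt{x/n}+\vartheta_h). \tag{A.21}$$
Then there is a set $\mathcal D$ of samples, of $P'$-probability at least $1-Ce^{-x}$, on which every subgradient at every oracle estimator has $z_3<-\lambda$. On $\mathcal D$, a small increase in $\omega_3$ strictly decreases $\mathcal Q_n$.

*Step 3: Return to the original law.* Condition on $\mathbf O=(O_1,\ldots,O_n)$, which has the same distribution under both laws. The conditional likelihood ratio of the new column has second moment
$$\prod_{i=1}^n\Big(1+\frac{\Upsilon_i^2}{1-\varrho^2}\Big)\le\exp\Big(2\sum_i\Upsilon_i^2\Big).$$
By (A.18), Chebyshev's inequality and $n\gamma\to\infty$, this is at most $e^{C_5n\gamma^2}$ with probability tending to one. By Markov's inequality, $P'(\mathcal D\mid\mathbf O)\ge1/2$ with probability at least $1-Ce^{-x}$. On these two events, the Cauchy–Schwarz inequality gives
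$$\Pr(\mathcal D\mid\mathbf O)\ge\tfrac14e^{-C_5n\gamma^2}$$
under the original law.

Suppose that Example 4.1 has $J$ inactive columns with the given $\varrho$. They are independent and identically distributed given $\mathbf O$. If any one of them, together with $\mathbf O$, belongs to $\mathcal D$, no oracle estimator is a local minimizer. Under (A.21), therefore,
$$1-\Pi_n\ge\{1-Ce^{-x}-o(1)\}\Big\{1-\big(1-\tfrac14e^{-C_5n\gamma^2}\big)^J\Big\}. \tag{A.22}$$

For (i), we may pass to subsequences along which a fixed one of the two terms of $\bar\lambda$ is at least $\bar\lambda/2$. If it is the first, take $\varrho=1/2$ and $J=k$. If it is the second, take $\varrho=0$ and $J=p-2-k\ge p/2-1$. In both cases $J\to\infty$, because $\sqrt n\,\bar\lambda\to\infty$.

Set $\gamma^2=\log J/(2C_5n)$. Then (A.20) gives $s_3\ge2c\bar\lambda$ for some $c>0$. Let $x\to\infty$ so slowly that $\sqrt{x/n}=o(\bar\lambda)$. Since $h$ is admissible, (A.21) holds for $\lambda\le c\bar\lambda$. The right side of (A.22) tends to one, which proves (i).

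For (ii), suppose that $\Pi_n\to1$ along a subsequence. By (i), $\sqrt n\,\bar\lambda$ is bounded along it, so $\vartheta_h=o(n^{-1/2})$. Take $\varrho=1/2$ and a fixed $x$ with $Ce^{-x}<1/2$. Choose $\gamma=A/\sqrt n$ with the constant $A$ large enough for (A.21). The right side of (A.22) is then bounded away from zero, a contradiction. □
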